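# Diameter-Free Complexity of Optimal Routing in Directed Data Networks with Bounded Marginal Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*—We show that the network diameter and the number of paths sharing a link can both be removed from the complexity of optimal routing when marginal link costs are bounded. Consider a directed network with $n$ nodes, arbitrary demands, and all paths admissible. Suppose the link costs are convex and their slopes lie, at all loads, between two positive numbers with ratio $\gamma$. We give a deterministic algorithm that reaches relative accuracy $\varepsilon$ in $O(\gamma\varepsilon^{-1}\log^3 n)$ iterations. Each iteration serves all demands at once, using $O(\log n)$ ordinary products of $n\times n$ matrices and one scalar equation per link. For fixed $\gamma$ and $\varepsilon$, the parallel time is therefore polylogarithmic. For $\gamma\ge2$, we also show that the factor $\gamma/\varepsilon$ is optimal, up to logarithms, among algorithms that learn the link costs by measuring routings.**

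***Index Terms*—Algorithm complexity, multicommodity flow, parallel algorithms, routing.**

## NOMENCLATURE

| | |
|---|---|
| OD | Origin–destination. |
| GP | Gradient projection. |
| MSL | Multiscale loading. |
| $D^*$ | Optimal cost. |
| $b_e$ | Upper bound on the slope of the cost of link $e$. |
| $B$ | $\max_e b_e/\min_e b_e$. |
| $J$ | Number of levels, $\lceil\log_2(4nB)\rceil$. |
| $\gamma$ | Ratio of the upper to the lower slope bound. |
| $a(p)$ | Sum of a link vector $a$ along route $p$, counting repetitions. |
| $\langle a,f\rangle$ | $\sum_e a_ef_e$. |

## I. INTRODUCTION

How does the effort of computing a nearly optimal routing grow with the network? Tsai, Antonio, and Huang [1] studied this question for the GP method. With marginal link costs confined between constants $D'_{\min}$ and $D'_{\max}$, they obtained a bound of $O(\varepsilon^{-2}h_{\min}N_{\max})$ iterations. Here $h_{\min}$ is the diameter and $N_{\max}$ is the largest number of paths on one link. Their total effort is $O(n^5h_{\min})$ for fixed $\varepsilon$, and they recommended low diameter as a way to keep network control cheap.

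We ask whether these two parameters belong to the problem or only to the method. When all slopes lie in $[D'_{\min},D'_{\max}]$, we show that neither is needed. A different algorithm converges in
$$O(\gamma\varepsilon^{-1}\log^3 n)$$
iterations, where $\gamma=D'_{\max}/D'_{\min}$. Each iteration takes $O(\log^2 n)$ parallel time. A nearly matching lower bound, in an oracle model of the Nemirovsky–Yudin type [2], shows that $\gamma/\varepsilon$ is the governing parameter.

We need no bounds on second derivatives, demands, capacities, or the number of active paths. Piecewise linear costs, such as those of [3], are allowed. We do need the slope bound at all loads, whereas [1] uses it along the iterates. Section VI states what remains true when it is known only at the optimum.

Later work removed the dependence on the number of OD pairs, but for directed networks it kept a polynomial dependence on route length.

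- Positive linear programs can be approximated in parallel time polylogarithmic in their size [4], [5]. A path formulation with $h$-hop routes, however, can have $n^{\Theta(h)}$ variables.
- The distributed algorithm of Awerbuch, Khandekar, and Rao [6] uses a number of rounds nearly linear in $h$.
- Haeupler *et al.* [7] obtain parallel time $n^{o(1)}$ for undirected networks. For length-constrained maximum flow in directed networks, their bound is $\tilde O(h^5\varepsilon^{-3})$.
- Chen, Graur, and Sidford [8] achieve a $1/\varepsilon$ rate in directed networks, but update the commodities one after another.

These works treat hard capacities, which bounded slopes do not enforce. To our knowledge, no published algorithm has polylogarithmic parallel time on general directed networks even when the slopes are bounded.

Our main tool is a new way of spreading traffic over nearly shortest routes. Logit loading [9] does this with a single temperature. The temperature must be of order $h$ to keep $h$-hop routes stable, and this penalty is then paid at each of the $h$ hops. We instead build a route by recursive splitting, and give a decision that commits $2^j$ hops a temperature proportional to $2^j$. A route contains only $O(h/2^j)$ such decisions. The total penalty is thus nearly linear in $h$, like the cost of the route, and $h$ cancels from the relative error.

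Several ingredients are borrowed. Nested entropies with level-dependent weights come from work on sequential games [10]. Kumabe and Yoshida [11] used recursive random midpoints to stabilize shortest paths. The flow-weighted quadratic term in our price update is Sherman's area-convex regularizer [12]; see also [13]. Using the last price as a prediction follows [14]. Entropies of link flows, as in [15], also have small range, but each of their updates requires solving nonlinear flow problems. Our loading has a closed form.

Section II describes the problem and the algorithm. Section III states the complexity result, and Section IV proves it. Section V gives the lower bound. Section VI treats steep costs and hard capacities, and Section VII concludes. The Appendix deals with finite precision.

## II. OPTIMAL ROUTING PROBLEM AND THE MULTISCALE LOADING ALGORITHM

Let $G=(\mathcal N,\mathcal L)$ be a directed graph with $n\ge2$ nodes and no parallel links. Each OD pair $w\in W$ consists of two distinct nodes joined by a directed path, and has demand $r_w>0$. A *route* is a directed walk. A *routing* divides each demand among routes from its origin to its destination. The flow $f_e$ on link $e$ counts repeated traversals. We minimize
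$$D(f)=\sum_{e\in\mathcal L}D_e(f_e)$$
under the following assumption.

**(A)** Each $D_e:[0,\infty)\to[0,\infty)$ is convex and nondecreasing, with slope at most a known number $b_e>0$.

Deleting cycles from routes increases no link flow. Hence this is the usual path formulation with all paths admissible.

Scale the costs so that $\min_e b_e=1$, and put
$$J=\lceil\log_2(4nB)\rceil,\qquad \tau_j=32J\,2^j,\qquad \rho=2^{-J},\qquad \sigma=4^{-J}.$$
Note that $J\ge3$.

### A. The Loading

Fix link lengths $c\in\mathbb R^{\mathcal L}$. A *cell* $(j,u,v)$, with $0\le j\le J$ and $u,v\in\mathcal N$, represents travel from $u$ to $v$ at level $j$. It has a value $V_j(u,v)$, and $V_0\equiv+\infty$. For $j\ge1$ the cell has these options.

| Option $o$ | Value $Q_o$ | Weight $\mu_o$ |
|---|---|---|
| Defer to the next level | $V_{j-1}(u,v)$ | $1-\rho$ |
| Take $e=(u,v)$, if this link exists and $b_e\le2^j$ | $c_e$ | $\sigma$ |
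| Split at $z$, for each $z\in\mathcal N$ | $V_{j-1}(u,z)+V_{j-1}(z,v)$ | $\sigma$ |

The weights sum to at most one. Options of infinite value are discarded, and a cell with no remaining option has value $+\infty$. Which options remain does not depend on $c$. Define
$$V_j(u,v)=-\tau_j\ln\sum_o\mu_o\exp(-Q_o/\tau_j),\qquad
\pi_o=\mu_o\exp\frac{V_j(u,v)-Q_o}{\tau_j}.\tag{1}$$

A cell of finite value generates a random route by choosing option $o$ with probability $\pi_o$. A split joins independent routes generated by its two cells. By induction,
$$b(p)\le2^j\quad\text{for every route $p$ generated at level $j$.}\tag{2}$$

The *loading* at $c$ sends the demand of each pair $w=(u,v)$ according to the cell $(J,u,v)$. This cell has finite value by Lemma 1 below. Write $F(c)$ for the resulting link flows, and put
$$\Psi(c)=\sum_{w\in W}r_wV_J(w).$$

The loading is computed by matrix products. Let $Z_j$ have entries $\exp(-V_j(u,v)/\tau_j)$, with $Z_0=0$. Let $Y_j$ be the entrywise square root of $Z_{j-1}$. Let $A_j$ have entry $\exp(-c_e/\tau_j)$ for each link with $b_e\le2^j$, and zeros elsewhere. Since $\tau_j=2\tau_{j-1}$, (1) becomes
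$$Z_j=(1-\rho)Y_j+\sigma(A_j+Y_jY_j).\tag{3}$$

Next, let $R_j$ be the matrix of traffic handled by the level-$j$ cells, so that $R_J$ is the demand matrix. Put $M_j=R_j/Z_j$ entrywise, with $0/0=0$. Writing $\circ$ for the entrywise product and summing over options gives
$$R_{j-1}=Y_j\circ\big[(1-\rho)M_j+\sigma(M_jY_j^{\mathsf T}+Y_j^{\mathsf T}M_j)\big],
\qquad F(c)=\sigma\sum_{j=1}^J M_j\circ A_j.\tag{4}$$
One loading therefore takes $3J$ matrix products.

### B. The Iteration

Extend $D_e$ to negative arguments by the constant $D_e(0)$. Its conjugate
$$H_e(\ell)=\sup_{z\in\mathbb R}\{z\ell-D_e(z)\}$$
is convex, lower semicontinuous, finite at zero, and infinite outside $[0,b_e]$.

The MSL algorithm starts with prices $\ell(0)=0$ and performs three steps for $k=1,\dots,T$.

1. Set the lengths
$$c_e(k)=\sum_{i<k}\ell_e(i)+\ell_e(k-1)+\frac{\ell_e(k-1)^2}{b_e}.\tag{5}$$
2. Compute $f(k)=F(c(k))$ and $\bar f(k)=\frac1k\sum_{i=1}^kf(i)$.
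3. On each link, let $\ell_e(k)$ maximize
$$G_{e,k}(\ell)=k\big[\bar f_e(k)\ell-H_e(\ell)\big]-\frac{f_e(k)\ell^2}{b_e}.\tag{6}$$

Step 3 is equivalent to the monotone scalar equation
$$\ell\in\partial D_e\Big(\bar f_e(k)-\frac{2f_e(k)\ell}{kb_e}\Big).\tag{7}$$
Thus the price is the marginal cost slightly below the average load.

The output is the uniform mixture of the $T$ loadings. It is specified by $c(1),\dots,c(T)$ and has link flows $\bar f(T)$.

## III. COMPUTATION MODEL AND COMPLEXITY RESULT

We count an arithmetic operation, a square root, an exponential, or a solution of (7) as one operation. An $n\times n$ matrix product takes $O(\log n)$ parallel time and $O(n^{2.376})$ operations [16]. The Appendix treats bit complexity.

*Theorem 1:* Under (A), for every $T\ge1$ and every routing with link flows $f^*$,
$$D(\bar f(T))\le D(f^*)+\frac{400J^3}{T}\,\langle b,f^*\rangle.\tag{8}$$
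This remains true if each $c_e(k)$ differs from (5) by at most $\zeta b_e$, where $\zeta=(T2^J)^{-1/2}$.

*Corollary 1:* Assume (A), let $0<\varepsilon\le1$, and suppose that all slopes of $D_e$ lie in $[b_e/\gamma,b_e]$ for each link $e$. Then $\lceil400\gamma J^3/\varepsilon\rceil$ iterations give cost at most $(1+\varepsilon)D^*$. If all slopes lie in a common interval $[D'_{\min},D'_{\max}]$ with ratio $\gamma$, the algorithm uses

- $O(\gamma\varepsilon^{-1}\log^3n)$ iterations,
- $O(\gamma\varepsilon^{-1}\log^5n)$ parallel time, and
- $O(\gamma\varepsilon^{-1}n^{2.38})$ operations.

*Proof:* We have $D_e(z)\ge b_ez/\gamma$, so an optimal routing satisfies $\langle b,f^*\rangle\le\gamma D^*$. Apply (8). For a common interval, take every $b_e$ equal to $D'_{\max}$ before scaling. Then $B=1$ and $J=O(\log n)$, and the remaining bounds follow from (3) and (4). **Q.E.D.**

## IV. PROOF OF THE COMPLEXITY FOR THE MSL ALGORITHM

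Lemma 1 bounds the error of the loading, and Lemma 2 shows that it is stable. Lemma 3 analyzes the prices.

*Lemma 1:* We have $\Psi(0)\ge0$. For every $c$ and every routing on simple paths with link flows $f^*$,
$$\Psi(c)\le\langle c,f^*\rangle+384J^3\langle b,f^*\rangle.$$

*Proof:* The first claim follows by induction from (1), because the weights sum to at most one.

For the second, every option satisfies
$$V_j(u,v)\le Q_o+\tau_j\ln(1/\mu_o).$$
Call the last term the option's *penalty*. It suffices to generate each simple path $p$ from level $J$ with total penalty at most $384J^3b(p)$, and then sum over the path flows.

Let $s=\lceil\log_2(4b(p))\rceil$. Then $2\le s\le J$ and $2^s<8b(p)$. First defer from level $J$ to level $s$. Since $\ln\frac1{1-\rho}\le2\rho$, this costs at most $32J\cdot2^{J+1}\cdot2\rho=128J$.

Next use the alphabetic coding construction of Gilbert and Moore [17]. Starting at zero, lay out consecutive intervals of lengths $4b_e$ for the links of $p$, and mark their midpoints. All marks lie in $[0,2^s)$. The marks in a half-open dyadic interval of length $2^j$ determine a subpath, and hence a level-$j$ cell. Proceed recursively from $[0,2^s)$:

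- With one mark, take its link and stop.
- With several marks, all in one half, defer to that half.
- With marks in both halves, split at the node between the two subpaths.

We check that each link option is legal. This is clear if $p$ has one link. Otherwise, suppose $e$ is taken at level $j$. The parent interval contained the marks of $e$ and an adjacent link $e'$, so $2^{j+1}>2b_e+2b_{e'}$. Thus $b_e<2^j$ and $j\ge1$.

At most $2^{s-j}$ cells are used at level $j$, each with penalty at most $\tau_j\ln(1/\sigma)$. Their total penalty is at most
$$\sum_{j=1}^s2^{s-j}\cdot32J2^j\cdot2J\ln2\le355J^3b(p).$$
Finally, $128J\le15J^3b(p)$, because $J\ge3$ and $b(p)\ge1$. **Q.E.D.**

*Lemma 2:* The function $\Psi$ is concave, with gradient $F$. If $|\delta_e|\le4b_e$ for all $e$, then
$$F_e(c+\delta)\le1.3\,F_e(c)\quad\text{for all }e,\tag{9}$$
$$\Psi(c+\delta)\ge\Psi(c)+\langle F(c),\delta\rangle-\frac1{49}\sum_e\frac{F_e(c)\delta_e^2}{b_e}.\tag{10}$$

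*Proof:* First let $\delta$ be arbitrary, and use dots for derivatives along $c+t\delta$. Consider a level-$j$ cell with finite value $V$ and random route $p$. Differentiating (1) gives
$$\dot V=\sum_o\pi_o\dot Q_o,\qquad
\frac{d}{dt}\ln\pi_o=\frac{\dot V-\dot Q_o}{\tau_j},\qquad
\ddot V=\sum_o\pi_o\ddot Q_o-\frac{\operatorname{Var}_\pi(\dot Q_o)}{\tau_j}.\tag{11}$$
By induction, $\dot Q_o=\mathbb E[\delta(p)\mid o]$ and $\dot V=\mathbb E\,\delta(p)$. Hence $\nabla\Psi=F$.

Put $\chi_e=\delta_e^2/b_e$. The Cauchy–Schwarz inequality and (2) give
$$\operatorname{Var}_\pi(\dot Q_o)\le\mathbb E[\delta(p)^2]\le\mathbb E[b(p)\chi(p)]\le2^j\,\mathbb E\,\chi(p).$$
The factor $2^j$ cancels against $\tau_j$. Since $\chi(p)$ is additive when routes are joined, induction in (11) yields
$$0\le-\ddot V\le\frac{j}{32J}\,\mathbb E\,\chi(p).$$
Summing over the OD pairs,
$$0\le-\ddot\Psi\le\frac1{32}\sum_eF_e(c+t\delta)\frac{\delta_e^2}{b_e}.\tag{12}$$
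This proves concavity.

Now let $|\delta_e|\le4b_e$. By (2), both $|\dot V|$ and $|\dot Q_o|$ are at most $4\cdot2^j$. Hence $|\frac d{dt}\ln\pi_o|\le1/(4J)$.

Each traversal of $e$ arises from a descending chain of cells that ends with the link option for $e$. So $F_e$ is a sum of products of at most $J$ option probabilities, with fixed nonnegative coefficients. For $0\le t\le1$, it follows that
$$F_e(c+t\delta)\le\exp(1/4)F_e(c)\le1.3F_e(c).$$
This proves (9). Inequality (10) follows from (12) and Taylor's formula, since $1.3/64<1/49$. **Q.E.D.**

For the remaining analysis, set $f(0)=f(1)$ and define
$$\Delta_e(k)=\ell_e(k)-\ell_e(k-1),\qquad
S=\sum_{k=1}^T\sum_e\frac{f_e(k-1)\Delta_e(k)^2}{b_e}.$$
Put $q_e(k)=\ell_e(k)^2/b_e$ for $0\le k\le T$, and $q_e(T+1)=2b_e$. Finally, let
$$y(0)=0,\qquad y(k)=\sum_{i\le k}\ell(i)+q(k+1)\quad(1\le k\le T),$$
and write $H(\ell)=\sum_eH_e(\ell_e)$.

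*Lemma 3:*
$$T\,D(\bar f(T))\le\sum_{k=1}^T\Big[\langle f(k),y(k)-y(k-1)\rangle-H(\ell(k))\Big]-S-\langle b,f(T)\rangle.$$

*Proof:* Fix a link and omit its index. Set $G_0(\ell)=-f(0)\ell^2/b$, whose maximum is $G_0(\ell(0))=0$. By (6),
$$G_k(\ell(k))=G_{k-1}(\ell(k))+f(k)\ell(k)-H(\ell(k))-[f(k)-f(k-1)]q(k).$$
The function $G_{k-1}(\ell)+f(k-1)\ell^2/b$ is concave, and $\ell(k-1)$ maximizes $G_{k-1}$. Therefore
$$G_{k-1}(\ell(k))\le G_{k-1}(\ell(k-1))-f(k-1)\Delta(k)^2/b.$$
Summation by parts, using $f(0)=f(1)$, gives
$$\sum_{k=1}^T\Big(f(k)\ell(k)-[f(k)-f(k-1)]q(k)\Big)=\sum_{k=1}^Tf(k)[y(k)-y(k-1)]-2bf(T).$$
Combining the last three displays,
$$G_T(\ell(T))\le\sum_{k=1}^T\Big(f(k)[y(k)-y(k-1)]-H(\ell(k))-\frac{f(k-1)\Delta(k)^2}{b}\Big)-2bf(T).$$

For a lower bound, evaluate $G_T$ at a subgradient of the link cost at $\bar f(T)$. This subgradient lies in $[0,b]$, so
$$G_T(\ell(T))\ge T\,D(\bar f(T))-bf(T).$$
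Combine the two bounds and sum over the links. **Q.E.D.**

*Proof of Theorem 1:* We may assume that $f^*$ uses simple paths, since deleting cycles cannot increase the right side of (8).

Let $d(k)=y(k)-c(k)$. Up to an error of at most $\zeta b_e\le b_e/2$,
$$d_e(k)=\Delta_e(k)+q_e(k+1)-q_e(k-1).$$
For $k\le T$, both $\ell_e(k)$ and $q_e(k)$ lie in $[0,b_e]$. Hence $|d_e(k)|\le4b_e$. Likewise, (5) gives $|c_e(k)-c_e(k-1)|\le4b_e$ for $k\ge2$. By (9) and the convention $f(0)=f(1)$,
$$f_e(k)\le1.3f_e(k-1)\qquad(1\le k\le T).\tag{13}$$

Expand $\Psi$ about $c(k)$, using concavity at $y(k-1)$ and (10) at $y(k)$. Subtraction gives
$$\langle f(k),y(k)-y(k-1)\rangle\le\Psi(y(k))-\Psi(y(k-1))+\frac1{49}\sum_e\frac{f_e(k)d_e(k)^2}{b_e}.\tag{14}$$

We now bound the last term. For $k\le T$ we have $|q_e(k)-q_e(k-1)|\le2|\Delta_e(k)|$. Thus, for $k<T$,
$$|d_e(k)|\le3|\Delta_e(k)|+2|\Delta_e(k+1)|+\zeta b_e.$$
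By Cauchy–Schwarz,
$$d_e(k)^2\le18\Delta_e(k)^2+12\Delta_e(k+1)^2+6\zeta^2b_e^2.$$
For $k=T$, use $d_e(T)^2\le16b_e^2$. Together with (13), this yields
$$\sum_{k=1}^T\sum_e\frac{f_e(k)d_e(k)^2}{b_e}\le36S+16\langle b,f(T)\rangle+6\zeta^2\sum_{k=1}^T\langle b,f(k)\rangle.\tag{15}$$
By (2) and $b_e\ge1$,
$$\langle b,f(k)\rangle\le2^J\sum_wr_w\le2^J\langle b,f^*\rangle.$$
So the last term of (15) is at most $6\langle b,f^*\rangle$.

Sum (14) over $k$ and substitute it into Lemma 3. After division by 49, the first two terms of (15) are absorbed by the negative terms of that lemma. Hence
$$T\,D(\bar f(T))\le\Psi(y(T))-\Psi(0)-\sum_{k=1}^TH(\ell(k))+\langle b,f^*\rangle.$$
Since $y(T)=\sum_k\ell(k)+2b$, Lemma 1 bounds the right side by
$$\sum_{k=1}^T\big[\langle\ell(k),f^*\rangle-H(\ell(k))\big]+(384J^3+3)\langle b,f^*\rangle.$$
Each bracket is at most $D(f^*)$, by the definition of $H$. Division by $T$ proves (8). **Q.E.D.**

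## V. COMPLEXITY OF ARBITRARY MEASUREMENT ALGORITHMS

A *measurement algorithm* knows the network, the demands, and the slope bounds, but not the costs. At each iteration it names a routing, with link flows $f$, and is told every $D_e$ on the whole interval $[0,f_e]$. It may use randomization and unlimited computation. A related query model for congestion games appears in [18].

The MSL algorithm is of this type, because measuring $\bar f(k)$ supplies everything needed to solve (7). The following proof uses the hidden-chain pattern familiar from oracle lower bounds such as [19].

*Theorem 2:* Let $\gamma\ge2$ and $0<\varepsilon\le1$. Suppose $h=\lfloor\gamma/(8\varepsilon)\rfloor\ge2$, and put $s=\lceil\log_2(16h^3)\rceil$. There is an acyclic network with $O(h^4)$ nodes and one OD pair with the following property. Suppose a measurement algorithm uses at most $T$ iterations and, for all convex costs with slopes in $[1,\gamma]$, returns cost at most $(1+\varepsilon)D^*$ with probability at least $1/2$. Then
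$$T\ge h/s-1.$$

*Proof:* Take nodes $(i,x)$ with $0\le i\le h$ and $x\in\{0,1\}^s$. In stage $i$, each node $(i-1,x)$ has two outgoing links. They lead to the nodes $(i,x')$ obtained by deleting the first bit of $x$ and appending 0 or 1. Every node $(h,x)$ also has a link of cost $f$ to the destination. The origin is $(0,0^s)$ and the demand is one.

Choose independent uniform bits $\beta_1,\dots,\beta_h$. Appending them in order defines a hidden path, whose links have cost $f$. All other stage links are *steep*, with cost
$$f+(\gamma-1)(f-t)^+,\qquad t=\frac1{4h}.$$
Every route has $h+1$ links, so $D^*=h+1$.

Suppose a routing puts at most $t$ on the hidden link of stage $h$. Then at least $1-t$ units leave the hidden path through the $h$ steep links that branch from it. The excess cost is at least
$$(\gamma-1)(1-t-ht)\ge\gamma/4\ge2\varepsilon h>\varepsilon D^*.\tag{16}$$

Assume $T<h/s-1$. Regard the output as query $T+1$, and fix the algorithm's random choices. Consider a modified run in which query $k$ is answered as if all links in stages beyond $ks$ were steep. In this run, query $k$ depends only on $\beta_1,\dots,\beta_{(k-1)s}$.

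For $i>ks$, the hidden link of stage $i$ ends at the label $\beta_{i-s+1}\cdots\beta_i$. This label is uniform and independent of query $k$. Each stage carries total flow one, so at most $4h$ of its links carry more than $t$. The hidden link is among them with probability at most $4h/2^s$.

There are at most $h^2$ pairs $(k,i)$. So with probability at least $3/4$, none of these events occurs. The two kinds of cost agree on $[0,t]$, and therefore the modified and true runs then coincide. Since $h>(T+1)s$, the output puts at most $t$ on the hidden link of stage $h$, and it fails by (16).

The success probability, averaged over the hidden bits, is thus at most $1/4$. This is a contradiction. **Q.E.D.**

On these networks $\log n=O(\log(\gamma/\varepsilon))$. Corollary 1 and Theorem 2 therefore agree up to a factor $O(\log^4(\gamma/\varepsilon))$ as $\gamma/\varepsilon$ grows. Theorem 2 does not apply to algorithms that are given the costs explicitly.

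## VI. STEEP COSTS AND HARD CAPACITIES

The quadratically continued M/M/1 cost used in [1] has unbounded slope. For such costs, Theorem 1 gives the following.

*Corollary 2:* Let each $D_e$ be convex and differentiable on $[0,\infty)$, with $D_e(0)=0$ and $D_e'(0)\ge D'_{\min}>0$. Suppose an optimal routing has $D_e'(f_e^*)\le D'_{\max}$ for all $e$, where $D'_{\max}$ is known. Let $z_e$ be the first load at which the slope reaches $2D'_{\max}$, or infinity if there is none. Let $\hat D_e$ continue $D_e$ linearly beyond $z_e$. Then $O(\gamma\varepsilon^{-1}\log^3n)$ iterations on $\hat D$ give a routing with
$$D^*\le\hat D(\bar f)\le(1+\varepsilon)D^*,\qquad
\sum_e(\bar f_e-z_e)^+\le\varepsilon\sum_ef_e^*.$$

*Proof:* Apply Theorem 1 with $b_e=2D'_{\max}$. Since $\hat D(f^*)=D^*$ and $\langle b,f^*\rangle\le2\gamma D^*$, the upper bound follows. Convexity gives
$$\hat D_e(z)\ge D_e(f_e^*)+D_e'(f_e^*)(z-f_e^*)+D'_{\max}(z-z_e)^+.$$
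Put $z=\bar f_e$ and sum over the links. The linear terms have a nonnegative sum because $f^*$ is optimal. Hence
$$\hat D(\bar f)\ge D^*+D'_{\max}\sum_e(\bar f_e-z_e)^+.$$
The remaining claims follow, since $D^*\le D'_{\max}\sum_ef_e^*$. **Q.E.D.**

This determines the optimal value of the original problem to relative accuracy $\varepsilon$. It gives the same guarantee for the original cost of the returned routing only when no load exceeds its $z_e$.

*Corollary 3:* Suppose the demands can be routed within link capacities $C_e$, with a mean of at most $\bar h$ hops per unit of traffic. Then $O(\bar h\varepsilon^{-1}\log^3n)$ iterations yield a flow that respects every capacity and delivers at least a fraction $1-\varepsilon$ of the total demand.

*Proof:* Take $D_e(f)=(f-C_e)^+$ and $b_e=1$. The promised routing has zero cost and $\langle b,f^*\rangle\le\bar h\sum_wr_w$. By Theorem 1, the stated number of iterations gives
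$$\sum_e(\bar f_e-C_e)^+\le\varepsilon\sum_wr_w.$$

Put $a_e=\min\{1,C_e/\bar f_e\}$, with $a_e=1$ on unused links. Multiply the flow on each route by the product of the $a_e$ along it. Link $e$ then carries at most $a_e\bar f_e\le C_e$. Since $1-\prod a_e\le\sum(1-a_e)$ along each route, the traffic lost is at most
$$\sum_e\bar f_e(1-a_e)=\sum_e(\bar f_e-C_e)^+.$$
**Q.E.D.**

The parallel time here is $O(\bar h\varepsilon^{-1}\log^5n)$. The bounds of [6] and [7], for related capacitated problems, depend on the maximum route length and on higher powers of $1/\varepsilon$.

## VII. CONCLUSION

When marginal costs stay within a ratio $\gamma$ and all paths are admissible, optimal routing in a directed network takes $O(\gamma\varepsilon^{-1}\log^3n)$ iterations, each of polylogarithmic parallel time. For $\gamma\ge2$, no measurement algorithm improves on the factor $\gamma/\varepsilon$ by more than a logarithm. Under this hypothesis, a small diameter is not needed for fast routing computation, and neither is a small number of paths per link.

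The result is asymptotic. Its constants are large, and we report no numerical experiments. The algorithm also uses dense matrices on sparse networks. It remains to be seen whether a sparse loading can have the same stability, and whether smooth costs permit a faster rate in $\varepsilon$ within the same scheme.

## APPENDIX

*Proposition 1:* In Corollary 1, suppose the costs are piecewise linear, all data are rational, $B\le n^{O(1)}$, and $\gamma/\varepsilon\le(\log n)^{O(1)}$. Then the length vectors specifying a $(1+\varepsilon)$-optimal routing can be computed in NC.

*Proof:* Define $f(k)$ and $\ell(k)$ to be the exact flows and prices belonging to the length vectors actually used. By the error allowance in Theorem 1, it suffices to compute each $\ell_e(k)$ to within $\zeta b_e/(T+3)$.

Links with zero flow have zero flow at every iteration and can be given price zero. On any other link, suppose the flows are known to relative error $\nu$. On $[0,b_e]$, the resulting perturbation of (6) has slope at most
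$$\eta=\nu\Big(\sum_{i=1}^kf_e(i)+2f_e(k)\Big)\le\nu\,(T\,1.3^T+2)f_e(k)$$
in absolute value. Here we used (9) in the reverse direction. Strong concavity shows that the maximizer moves by at most $b_e\eta/f_e(k)$. Thus $\nu=2^{-O(T+J)}$ suffices.

With ordinary matrix multiplication, (3) and (4) use only sums, products, quotients, and square roots of nonnegative numbers. Relative errors grow by at most a constant factor per level, apart from rounding. Floating-point numbers with $O(T+J)$ bits of precision therefore attain the required $\nu$.

These operations and the entries of $A_j$ are computable in NC. Equation (7) is solved to the required accuracy by $O(J+\log T)$ bisection steps. Since $T$ and $J$ are polylogarithmic, so is the total depth. **Q.E.D.**

## REFERENCES

[1] W. K. Tsai, J. K. Antonio, and G. M. Huang, "Complexity of gradient projection method for optimal routing in data networks," *IEEE/ACM Trans. Networking*, vol. 7, no. 6, 1999.

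[2] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. New York: Wiley, 1983.

[3] B. Fortz and M. Thorup, "Internet traffic engineering by optimizing OSPF weights," in *Proc. IEEE INFOCOM*, 2000.

[4] M. Luby and N. Nisan, "A parallel approximation algorithm for positive linear programming," in *Proc. ACM STOC*, 1993.

[5] N. E. Young, "Sequential and parallel algorithms for mixed packing and covering," in *Proc. IEEE FOCS*, 2001.

[6] B. Awerbuch, R. Khandekar, and S. Rao, "Distributed algorithms for multicommodity flow problems via approximate steepest descent framework," *ACM Trans. Algorithms*, vol. 9, no. 1, 2012.

[7] B. Haeupler, Y. Jiang, Y. Long, T. Saranurak, and S. Wang, "Parallel $(1+\epsilon)$-approximate multi-commodity mincost flow in almost optimal depth and work," arXiv:2510.20456, 2025.

[8] L. Chen, A. Graur, and A. Sidford, "Accelerated approximate optimization of multi-commodity flows on directed graphs," arXiv:2503.24373, 2025.

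[9] R. B. Dial, "A probabilistic multipath traffic assignment model which obviates path enumeration," *Transportation Research*, vol. 5, 1971.

[10] S. Hoda, A. Gilpin, J. Peña, and T. Sandholm, "Smoothing techniques for computing Nash equilibria of sequential games," *Math. Oper. Res.*, vol. 35, no. 2, 2010.

[11] S. Kumabe and Y. Yoshida, "Lipschitz continuous algorithms for graph problems," in *Proc. IEEE FOCS*, 2023.

[12] J. Sherman, "Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow," in *Proc. ACM STOC*, 2017.

[13] A. Jambulapati and K. Tian, "Revisiting area convexity: Faster box-simplex games and spectrahedral generalizations," in *Proc. NeurIPS*, 2023.

[14] A. Rakhlin and K. Sridharan, "Optimization, learning, and games with predictable sequences," in *Proc. NIPS*, 2013.

[15] W. M. Koolen, M. K. Warmuth, and J. Kivinen, "Hedging structured concepts," in *Proc. COLT*, 2010.

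[16] D. Coppersmith and S. Winograd, "Matrix multiplication via arithmetic progressions," *J. Symbolic Comput.*, vol. 9, 1990.

[17] E. N. Gilbert and E. F. Moore, "Variable-length binary encodings," *Bell Syst. Tech. J.*, vol. 38, 1959.

[18] J. Fearnley, M. Gairing, P. W. Goldberg, and R. Savani, "Learning equilibria of games via payoff queries," arXiv:1302.3116, 2013.

[19] A. Nemirovski, "On parallel complexity of nonsmooth convex optimization," *J. Complexity*, vol. 10, 1994.
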